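# Partial Counterfactual Identification under Bounded Curvature: A Sharp Threshold at $\kappa\asymp d^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries depend on the joint law of the potential outcomes, which no experiment reveals. The Curvature Sensitivity Model of Melnychuk, Frauen and Feuerriegel restricts this law through a bound $\kappa$ on the curvature of the level sets of the structural functions. Its purpose is to allow latent noise of large dimension $d$. In this paper, we determine when this restriction is informative as $d\to\infty$. The answer is governed by $\lambda=\kappa d^{1/4}$. The identified set converges to the set of *all* couplings of the observed distributions if and only if $\lambda\to\infty$. It converges to the identified set of the *zero-curvature* model if and only if $\lambda\to0$. Whenever $\lambda$ stays bounded, the expected counterfactual outcome has informative bounds in every interior quantile group. These results hold for uniform and for Gaussian noise. For Gaussian noise and $\lambda\to0$, exactly the Gaussian copulas survive, which gives explicit sharp bounds.

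## 1 Introduction

How would the patients with a given outcome have fared under the other treatment? Such questions lie on the third layer of Pearl's hierarchy [2]. A randomized trial gives the law of each potential outcome, but their coupling must come from assumptions on the structural causal model (SCM).

Two kinds of assumptions are relevant here. (1) One may require the outcome to be monotone in a scalar noise variable [3]. This gives point identification, but compresses all unobserved causes into one number. (2) The *Curvature Sensitivity Model* (CSM) of Melnychuk et al. [1] admits $d$ noise variables and bounds the principal curvatures of the level sets by $\kappa$. They leave the sharp bounds open, observe that the bounds widen with $d$, and implement the case $d=2$. Thus, it is not known what the CSM implies in the setting that motivates it, where the latent causes are many.

Two answers seem plausible. Concentration of measure is dimension-free, so a small constant $\kappa$ might suffice. On the other hand, the latent cube has diameter $\sqrt d$, so level sets have room to turn around once $\kappa\gg d^{-1/2}$. We show that the threshold lies strictly between these scales.

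Our **main contributions** are:

1. We prove that every joint law of the potential outcomes can be approximated within the CSM when $\kappa\gg d^{-1/4}$ (Theorem 1). In particular, no fixed $\kappa>0$ is informative uniformly in $d$.
2. We prove that the bounds are informative when $\kappa=O(d^{-1/4})$, whatever the implied constant (Theorem 2a).
3. We prove that the CSM collapses to its zero-curvature version exactly when $\kappa\ll d^{-1/4}$ (Theorem 2b). For Gaussian noise, we derive the resulting sharp bounds (Corollary 1).

## 2 Related Work

**(1) Counterfactual identification.** Bijective generation mechanisms give point identification [3]. Without structural assumptions, one has bounds based on the marginals alone [4, 5, 6]. Other works specify the cross-world dependence directly, for example through a copula or a Gaussian process [7, 8]. The closest work is [1], which introduces the CSM and studies conditioning on a single factual value in fixed dimension. We study the whole joint law in growing dimension, and our proofs use no theorem from [1].

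**(2) Mathematical tools.** Second-order Poincaré inequalities show that functions with small Hessian are nearly normal [9, 10]. Their error contains the product of the gradient and Hessian norms. In our argument, they would only reach $\kappa\ll d^{-1/3}$. We instead control a quadratic variation, in the spirit of martingale embeddings [11], and average over random sets of coordinates, as in [12]. We also localize the convex-envelope method for $C^{1,1}$ extension [13, 14]. Enlarging a gradient by small, fast oscillations is an idea that goes back to Nash [15].

**Research gap.** We know of no earlier result that locates the boundary between informative and non-informative curvature bounds in high dimension, or that determines the identified set on either side of it.

## 3 Partial Counterfactual Identification with Many Latent Causes

### 3.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,R)$ for an open ball. Positive constants $c,C$ do not depend on $d$. Sequence indices are suppressed.

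**SCMs.** The treatment $A\in\{0,1\}$ is independent of the noise $U\sim\mu$, and $Y=f_Y(A,U)$. We consider *uniform noise* on $K=(0,1)^d$, as in [1], and standard *Gaussian noise* on $K=\mathbb R^d$. Statements hold for both unless we say otherwise. The law $\mathbb P(Y\mid a)$ has a finite mean. Its CDF $\mathbb F_a$ is continuous and strictly increasing on its support, which is an interval.

**Definition 1 (CSM).** A function $f\in C^2(K)$ is *$\kappa$-regular* if $\nabla f$ never vanishes and
$$|v^\top \operatorname{Hess}f\,v|\le\kappa|\nabla f||v|^2\qquad\text{for all }v\perp\nabla f .$$
Equivalently, its level sets have principal curvatures in $[-\kappa,\kappa]$. An SCM belongs to $\mathrm{CSM}(\kappa,d)$ if each $f_Y(a,\cdot)$ is a continuous, strictly increasing transformation of a $\kappa$-regular function $f_a$.

The transformation only relabels the level sets. The class contains that of [1], so our restrictions on counterfactuals apply there too.

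Let $T_a=\mathbb F_a(Y_a)$ be the rank of the potential outcome $Y_a$. The law of $(T_0,T_1)$ is the copula of $(f_0(U),f_1(U))$. Any $\kappa$-regular pair can be relabelled to fit the data, so this copula carries all the counterfactual content of the model.

**Definition 2 (Identified set).** Let $\mathcal C_{\rm all}$ be the compact space of bivariate copulas with the supremum metric. Let $\mathcal C(\kappa,d)$ be the closure of the set of copulas induced by $\mathrm{CSM}(\kappa,d)$. It increases with $\kappa$ and $d$. Put
$$\mathcal C_{\rm flat}=\overline{\textstyle\bigcup_d\mathcal C(0,d)} .$$
Convergence of sets refers to the Hausdorff distance.

**Task.** For a quantile group $I=(s_1,s_2)$ with $0<s_1<s_2<1$, we consider the expected counterfactual outcome of the untreated,
$$Q_I=\mathbb E\big(Y_1\mid A=0,\ \mathbb F_0(Y)\in I\big)=\mathbb E\big(\mathbb F_1^{-1}(T_1)\mid T_0\in I\big).$$
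This is the query of [1] averaged over a group. By uniform integrability, it is a continuous function of the copula. Its sharp bounds $\underline{Q_I}(\kappa,d)$ and $\overline{Q_I}(\kappa,d)$ are its extrema over $\mathcal C(\kappa,d)$. Over $\mathcal C_{\rm all}$, the extrema are the trimming bounds [4]
$$l_I=\frac1{|I|}\int_0^{|I|}\mathbb F_1^{-1}(s)\,ds,\qquad u_I=\frac1{|I|}\int_{1-|I|}^1\mathbb F_1^{-1}(s)\,ds .$$
We call bounds *informative* if they lie strictly inside $[l_I,u_I]$.

### 3.2 Non-Informative Bounds

**Example 1 (Hiding curvature).** Perturb a function of one noise variable:
$$\varphi(x)+\varepsilon d^{-1/2}\sum_i\cos(Mu_i).$$
At a typical point, the value changes by $O(\varepsilon)$, but the gradient has size $\varepsilon M$. The curvature is then at most of order $\|\varphi''\|_\infty/(\varepsilon M)+M/\sqrt d$, which is smallest for $M\asymp d^{1/4}$.

The CSM constrains every point, including atypical ones. The next lemma repairs the example there.

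**Lemma 1.** Fix $\omega\in(0,1]$. For large $d$, there is a smooth function $\Psi$ of $d-1$ noise variables such that, everywhere,
$$|\nabla\Psi|\ge c\,\omega d^{1/4},\qquad\|\operatorname{Hess}\Psi\|\le C\omega^2 ,$$
with absolute constants $c,C$. Moreover, $\Psi$ converges in law to $N(0,1/2)$.

**Theorem 1 (Non-informative bounds).** Along any sequence with $d\ge2$ and $\kappa d^{1/4}\to\infty$, we have $\mathcal C(\kappa,d)\to\mathcal C_{\rm all}$. In particular, $\underline{Q_I}\to l_I$ and $\overline{Q_I}\to u_I$ for every $I$.

All proofs are in Appendix B.

## 4 The Curvature Threshold

The converse faces two obstacles. The CSM does not control the spacing of level sets, so it bounds no derivative of $f_a$. Furthermore, a typical point of the cube lies within $O(1/d)$ of the boundary, where level sets can end. We therefore replace each level set by the zero set of a better function.

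A sequence of numbers is *negligible* if it is $O(d^{-k})$ for every $k$. A sequence of sets is negligible if their measures are. A sequence of functions $g\in C^2(\overline K)$ *has Hessian bound $\varepsilon$* if

- $|g|$, $|\nabla g|$ and $\|\operatorname{Hess}g\|$ are bounded by a fixed power of $d$, and
- $\|\operatorname{Hess}g\|\le\varepsilon$ outside a negligible set (for Gaussian noise, everywhere).

For $1/h\in\mathbb N$, we can write $U=Z+hU'$ with $U'\sim\mu$ independent of $Z$. For uniform noise, $Z$ is the corner of the grid cell of side $h$ that contains $U$. For Gaussian noise, $Z\sim N(0,(1-h^2)\mathrm{Id})$.

**Lemma 2 (Defining functions).** Fix $\lambda,\eta>0$. Let $d\to\infty$ and $d^{-1/3}\le\kappa\le\lambda d^{-1/4}$. Let $f$ be $\kappa$-regular with $\eta\le\mu(f<t)\le1-\eta$. Then there is a function $r$ with Hessian bound $C\kappa$ such that:

1. Outside a negligible set, $\operatorname{sign}r=\operatorname{sign}(f-t)$ and $1/2\le|\nabla r|\le2$.
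2. For some $h\asymp1/(\kappa\sqrt d)$ depending only on $(\kappa,d)$, we have $ch^2\le\operatorname{Var}(r\mid Z)\le Ch^2$ outside a negligible set of $Z$.

After scaling to unit variance, $r$ thus has Hessian bound $C\kappa^2\sqrt d$. This explains the exponent $1/4$.

**Lemma 3 (Invariance principle).** Let $d\to\infty$. Let $g$ take values in a fixed $\mathbb R^m$, and let its components have Hessian bound $\varepsilon\to0$, bounded means and convergent variances. Along a subsequence, $g(U)$ converges in law to
$$W=w+\sum_{i\ge1}a_i(\xi_i-\tfrac12)+G. \tag{1}$$
Here $w,a_i\in\mathbb R^m$, $\sum|a_i|^2<\infty$, the $\xi_i$ are uniform on $(0,1)$, $G$ is centered Gaussian, and all are independent. The variances of $W$ are the limits of those of $g$. If the noise is Gaussian, or if $\max_i\mathbb E|\partial_ig|^2\to0$, then $W$ is Gaussian.

We can now state our main result.

**Theorem 2 (Sharp threshold).** Let $d\to\infty$ and $\lambda=\kappa d^{1/4}$.

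**(a)** If $\lambda$ is bounded, then for every $I$,
$$l_I<\liminf\underline{Q_I}(\kappa,d)\le\limsup\overline{Q_I}(\kappa,d)<u_I .$$
Hence $\mathcal C(\kappa,d)\to\mathcal C_{\rm all}$ if and only if $\lambda\to\infty$.

**(b)** $\mathcal C(\kappa,d)\to\mathcal C_{\rm flat}$ if and only if $\lambda\to0$.

**(c)** For Gaussian noise, $\mathcal C_{\rm flat}$ is the family of Gaussian copulas with correlation $\rho\in[-1,1]$.

Let $\Phi$ and $\phi$ denote the standard normal CDF and density.

**Corollary 1 (Sharp bounds).** For Gaussian noise, $d\to\infty$ and $\kappa d^{1/4}\to0$, the sharp bounds on $Q_I$ converge to the minimum and maximum over $\rho\in[-1,1]$ of
$$\frac1{|I|}\int_I\int_{\mathbb R}\mathbb F_1^{-1}\Big(\Phi\big(\rho\,\Phi^{-1}(s)+\sqrt{1-\rho^2}\,z\big)\Big)\phi(z)\,dz\,ds .$$
If $\mathbb P(Y\mid1)=N(m,\sigma^2)$, these limits are
$$m\pm\sigma\,\big|\phi(\Phi^{-1}(s_1))-\phi(\Phi^{-1}(s_2))\big|/|I|.$$

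For the interquartile group, this interval shrinks to the point $m$ below the threshold. Above the threshold, it expands to $m\pm\sigma\sqrt{2/\pi}$.

**Interpretation of $\kappa$.** Theorem 2 has three implications. (1) A curvature bound must be calibrated against the number of latent causes, and the relevant quantity is $\kappa d^{1/4}$. (2) Below the threshold, nonlinearity asymptotically adds nothing to the identified set, even though level sets may turn around inside the cube. (3) With Gaussian noise, the Gaussian copula model follows in this regime from a local condition on each mechanism separately.

## 5 Discussion

**Limitations.** Our results are asymptotic, and we give no usable finite-$d$ constants. For $\lambda\to\lambda_0\in(0,\infty)$, we separate the identified set from both extremes but do not compute it. For uniform noise, we have no closed form for the extrema over $\mathcal C_{\rm flat}$. We do not treat conditioning on a single factual value, which is not a continuous function of the joint law.

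**Conclusion.** Bounded curvature restricts the joint law of the potential outcomes in high dimension precisely when $\kappa=O(d^{-1/4})$. It is equivalent to zero curvature precisely when $\kappa=o(d^{-1/4})$.

## References

[1] V. Melnychuk, D. Frauen, S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*, 2023.

[2] J. Pearl. *Causality*. Cambridge University Press, 2009.

[3] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

[4] J. Horowitz, C. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.

[5] Y. Fan, S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 2010.

[6] Y. Kawakami, J. Tian. Identification and bounding of joint expectation over potential outcomes. arXiv:2611.07536.

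[7] L. De Lara. Canonical representations of Markovian structural causal models. arXiv:2507.16370.

[8] P. He, F. Li. Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

[9] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

[10] I. Nourdin, G. Peccati, G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. arXiv:0811.4485.

[11] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. arXiv:1806.09087.

[12] S. Chatterjee. A new method of normal approximation. *Ann. Probab.*, 2008.

[13] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

[14] A. Daniilidis, M. Haddou, E. Le Gruyer, O. Ley. Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-fields in Hilbert spaces. arXiv:1706.01721.

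[15] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

[16] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[17] D. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 1974.

[18] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[19] H. Federer. Curvature measures. *Trans. AMS*, 1959.

[20] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

## A Background materials

**Concentration [16].** Both noise laws satisfy the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$. They also satisfy
$$\mu\{\operatorname{dist}(\cdot,E)\ge\rho\}\le e^{-\rho^2/4}/\mu(E).$$

**Martingale CLT [17].** Suppose a martingale difference array satisfies $\mathbb E\max_k\Delta_k^2\to0$, and $\sum_k\Delta_k^2$ converges in probability to a constant $\sigma^2$. Then $\sum_k\Delta_k$ converges in law to $N(0,\sigma^2)$.

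**Log-concave laws [18].** Log-concavity is preserved by products, affine images and weak limits, so the law (1) is log-concave. Such a law has a convex support and a density on its relative interior $D$. Nonempty relatively open subsets of $D$ have positive probability, and nonconstant affine functions on $D$ have no atoms. We will also use an elementary fact:

**(N)** Let $\ell,\ell'$ be nonconstant affine functions on a relatively open convex set. If they have a common zero there and $\{\ell<0<\ell'\}$ is empty, then $\ell'$ is a positive multiple of $\ell$.

**Level sets.** For a $\kappa$-regular $f$, put $n=\nabla f/|\nabla f|$ and $\ell_p(x)=\langle n(p),x-p\rangle$. A *level path* is a Lipschitz path in $K$ on which $f$ is constant. If one of length $L$ joins $p$ to $p'$, then integrating the curvature bound gives
$$|n(p)-n(p')|\le\kappa L,\qquad|\ell_p(p')|\le\tfrac12\kappa L^2,\qquad|\ell_{p'}(x)-\ell_p(x)|\le\kappa L|x-p|+\tfrac12\kappa L^2. \tag{2}$$

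**Signed distance.** Let $\Sigma\subset\mathbb R^d$ be a regular $C^2$ level set with $|\ell_p(p')|\le|p-p'|^2/(2\rho)$ for all $p,p'\in\Sigma$. Then points at distance less than $\rho$ have a unique nearest point in $\Sigma$ [19, Thm. 4.18]. The signed distance is $C^2$ there and has unit gradient. Its Hessian has norm at most $2/\rho$ within distance $\rho/2$ [20, §14.6].

## B Proofs

### B.1 Non-informative bounds

**Proof of Lemma 1.** Call the variables $z,u_1,\dots,u_m$, where $m=d-2$. Put $M=2\pi\lceil\omega m^{1/4}\rceil$, $L=\sqrt m/M$, and
$$N(u)=m^{-1/2}\sum_i\cos(Mu_i),\qquad S(u)=m^{-1}\sum_i\sin^2(Mu_i).$$
Then
$$|\nabla N|=M\sqrt S,\quad\|\operatorname{Hess}N\|\le M/L,\quad|\nabla S|\le1/L,\quad\|\operatorname{Hess}S\|\le2/L^2 .$$
Fix a smooth $\chi$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,1]$. Fix a smooth nondecreasing $\beta$ with $\beta=0$ on $[-1,1]$ and $\beta'=1$ outside $[-2,2]$. For a small absolute constant $\theta>0$, set
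$$\Psi=N(u)+ML\big[\theta\chi(S(u))\arctan(z/L)+\beta(z/L)\big].$$

For large $d$, we have $\|\operatorname{Hess}\Psi\|\le CM/L\le C\omega^2$. If $S\ge1/8$, then $|\nabla_u\Psi|\ge M/\sqrt8-C\theta M\ge M/4$. If $S\le1/8$, then $\partial_z\Psi\ge\theta M/5$.

With probability tending to one, $S>1/4$ and $|z|<L$, so that $\Psi=N$. The summands $\cos(Mu_i)$ are independent and bounded. Their mean is $0$ for uniform noise and $e^{-M^2/2}$ for Gaussian noise, and their variance tends to $1/2$. The CLT finishes the proof. ∎

**Proof of Theorem 1.** Let $x$ be the first noise variable. It has no atoms, so every copula $\Gamma$ is the law of a Borel function of $x$. Approximate this function in probability by $(\varphi_0,\varphi_1)$ with $\varphi_a\in C_c^\infty(\mathbb R)$. Put
$$f_a=\varphi_a(x)+\varepsilon\Psi,$$
with $\omega=1$ in Lemma 1. For the finitely many $d\ge2$ not covered by that lemma, let $\Psi$ be the second noise variable.

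The laws of $\Psi$ are tight. Hence we can choose $\varphi_a$ and $\varepsilon$, independently of $d$, so that the law of $(f_0,f_1)$ is as close to $\Gamma$ as we wish. The marginals of $\Gamma$ are continuous, so the copula of $(f_0,f_1)$ is then close to $\Gamma$ as well. Furthermore,
$$\|\operatorname{Hess}f_a\|/|\nabla f_a|\le C(\varphi_a,\varepsilon)\,d^{-1/4}.$$
Applying this to a finite net of $\mathcal C_{\rm all}$ proves the theorem. ∎

*Remark.* Suppose the observed densities are $C^1$ and positive inside their supports. For large $d$, reserve three further noise variables and add $\varepsilon$ times their sum to $f_a$. Then $f_a(U)$ has a positive $C^1$ density on its range, so the relabelled function $f_Y(a,\cdot)$ is itself $C^2$ and $\kappa$-regular, as in [1].

### B.2 Defining functions

Call $p\in K$ *$(\delta,R)$-deep* if there are *witnesses* $q_\pm\in K\cap B(p,R)$ with $\pm\ell_p(q_\pm)>\delta$. Near a deep point, the boundary of $K$ cannot split the level set.

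**Lemma 4.** There is an absolute constant $c_0>0$ with the following property. Let $0<\delta<R$ and $\kappa R^2\le c_0\delta$, with $\delta\le1$ if $K$ is the cube. Let $p$ be $(\delta,R)$-deep for a $\kappa$-regular $f$. Put $t=f(p)$ and $V=K\cap B(p,R)$.

- (a) Every $p'\in V$ with $f(p')=t$ is joined to $p$ by a level path of length at most $2|p-p'|$.
- (b) If $z\in V$ and $f(z)\ge t$, then $\ell_z(q)<-\delta/10$ for some $q\in V$. If $f(z)\le t$, then $\ell_z(q)>\delta/10$ for some $q\in V$.
- (c) $f(q_-)<t<f(q_+)$.

**Proof.** Write $\ell=\ell_p$. If a level path of length at most $10R$ joins $y$ to $p$, then (2) gives
$$|\ell_y-\ell|\le60c_0\delta\quad\text{on }V. \tag{3}$$

*Step 1 (Constructing a sheet).* For $x\in V$ and $|s|\le1$, let
$$\gamma_x(s)=(1-|s|)x+|s|\,q_{\operatorname{sign}s}.$$
Let $V_0=\{x\in V:|\ell(x)|<\delta/4\}$. We claim that there is a continuous function $s$ on $V_0$, with $s(p)=0$, such that $\gamma_x(s(x))$ is joined to $p$ by a level path of length $L\le3R$ in $\operatorname{conv}\{p,x,q_+,q_-\}$.

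Suppose $|s|<1$ and $y=\gamma_x(s)$ is joined to $p$ by a level path of length at most $10R$. The one-sided derivatives of $\gamma_x$ at $s$ have the form $\pm(q_\pm-y)/(1-|s|)$. By (3), their inner products with $n(y)$ exceed $\delta/2$. Thus the equation $f(\gamma_x(s))=t$ locally determines $s$ uniquely as a Lipschitz function of $x$.

Continue this solution from $(p,0)$ along $x_\tau=p+\tau(x-p)$, and put $y_\tau=\gamma_{x_\tau}(s_\tau)$. Let $L$ be the length traversed. Differentiating $f(y_\tau)=t$ gives, almost everywhere,
$$|s_\tau'|\le\frac2\delta\big(|\ell(x)|+\kappa L|x-p|\big),\qquad|y_\tau'|\le|x-p|+2R|s_\tau'|. \tag{4}$$
As long as $L\le10R$, these bounds are at most $2/3$ and $3R$. The path also stays in the compact set $\operatorname{conv}\{p,x,q_+,q_-\}\subset K$. Hence the solution reaches $\tau=1$ with $L\le3R$. Local uniqueness gives continuity in $x$, and the claim follows.

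If $s(x)=0$, the path ends at $x$, so $|\ell(x)|\le\kappa L^2/2$ and $|x-p|\le L$. Then (4) gives $L\le|x-p|+18c_0L$, and hence $L\le2|x-p|$.

By (2), $|\ell(\gamma_x(s(x)))|<\delta/8$. Thus $\ell(x)>\delta/8$ forces $s(x)<0$, and $\ell(x)<-\delta/8$ forces $s(x)>0$. Therefore $V$ is the disjoint union of $S=\{s=0\}$ and the open sets
$$V_+=\{\ell>\delta/8\}\cup\{s<0\},\qquad V_-=\{\ell<-\delta/8\}\cup\{s>0\}.$$
We have $f=t$ on $S$ and $q_\pm\in V_\pm$.

*Step 2 (Depth propagates).* Let $q_0=p+\frac34(q_--p)$ and $O=K\cap B(q_0,\delta/4)$. Then $O\subset V_-$ and $\ell<-\delta/2$ on $O$.

The set $O$ has width at least $\delta/4$ in every unit direction $\theta$. To see this for the cube, take $\rho<\delta/4$. Each coordinate of $q_0$ may be moved by $\rho|\theta_i|$ away from its nearer face. Make either all the moves that increase $\langle\theta,\cdot\rangle$, or all those that decrease it. The two resulting points of $O$ differ by $\rho$ in direction $\theta$.

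Put $\psi(z)=\inf_O\ell_z$, a continuous function. By (3), $\psi<-\delta/10$ on $S$. We claim the same on $V_+$. Otherwise, following a segment towards $p$ until it first meets $S$, we find $z\in V_+$ with $\psi(z)=-\delta/10$. The width bound gives $q,q'\in O$ with $\ell_z(q)<-\delta/11$ and $\ell_z(q')>\delta/11$.

So $z$ is $(\delta/11,2R)$-deep with witnesses $q,q'$. Apply Step 1 at $z$, taking for $x$ the zero of $\ell_z$ on $[q,q']$. We obtain a level path in $V$, of length at most $6R$, from $z\in V_+$ to $[q,q']\subset V_-$. It must meet $S$. Hence a level path of length at most $8R$ joins $z$ to $p$. Now (3) contradicts $\ell_z(q')>0$.

*Step 3 (There is no other sheet).* Choose a compact convex $O'\subset O$ that comes within $\delta/10$ of every point of $O$. For $z\in V_+$, minimize $f$ over the compact set $\operatorname{conv}(\{z\}\cup O')\setminus V_-$. At each point of $V_+$, Step 2 gives a direction towards $O'$ in which $f$ strictly decreases. Hence all minimizers lie in $S$, and $f(z)>t$.

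Symmetrically, $f<t$ on $V_-$. Thus $S=V\cap\{f=t\}$, and (a)–(c) follow. ∎

**Proof of Lemma 2.** Steps 1–5 prove part 1 for uniform noise. Set $R=d^{1/100}$ and $\delta=d^{-1/10}$. Then $\kappa R^6=o(\delta)$, so Lemma 4 applies with all the parameters used below. "Deep" means $(\delta,R)$-deep. The deep points form an open set.

*Step 1 (Every $x\in K$ is within $2\delta$ of a deep point).* Let $\epsilon_i=1$ if $x_i\le1/2$, and $\epsilon_i=-1$ otherwise. The map
$$z\mapsto\big(x_i+2\delta\epsilon_i|n_i(z)|\big)_i$$
sends the compact convex set $\{(x_i+\epsilon_iw_i)_i:w_i\ge0,\ |w|\le2\delta\}\subset K$ to itself. By Brouwer's theorem, it has a fixed point $z$. Both points $z\pm2\delta n(z)$ lie in $K$, so $z$ is deep.

*Step 2 (Good levels).* Let $E_t^-$ be the set of $x\in K$ at distance less than $R$ from a deep point with $f<t$. Define $E_t^+$ likewise with $f>t$. Level sets have empty interior, so Step 1 gives $E_t^-\cup E_t^+=K$. Call $t$ *good* if both sets have measure greater than $1/4$.

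Let $t$ be good, let $\Sigma=\{f=t\}$, and let $P_0$ be the set of $(\delta/10,R^2)$-deep points of $\Sigma$. By concentration, every $x$ outside a negligible set is within $2R$ of deep points $z_\pm$ with $f(z_-)<t<f(z_+)$. The segment $[z_-,z_+]$ meets $\Sigma$ at some point $p$. Lemma 4(b), applied at $z_-$ and at $z_+$ with radius $4R$, shows that $p\in P_0$. Hence
$$\operatorname{dist}(x,P_0)<2R\quad\text{outside a negligible set.} \tag{5}$$

*Step 3 (Extension at a good level).* Let $P$ be the closure in $\mathbb R^d$ of $\{p\in\Sigma:\operatorname{dist}(p,P_0)<R^3\}$. By Lemma 4(a) and (2), each point of the latter set is $(\delta/20,2R^3)$-deep. Applying Lemma 4(a) and (2) again, we see that $n$ extends continuously to $P$. Moreover, for $p,p'\in P$ with $|p-p'|\le R^3$,
$$|n(p)-n(p')|\le2\kappa|p-p'|,\qquad|\ell_p(x)-\ell_{p'}(x)|\le7\kappa\big(|x-p|^2+|x-p'|^2\big). \tag{6}$$

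Put $\psi_p(x)=\ell_p(x)+50\kappa|x-p|^2$ and $c_p=p/2-n(p)/(200\kappa)$. For a probability measure $\nu$ on $P$, let $\bar c=\int c_p\,d\nu$ and
$$J(x,\nu)=\int\big(\psi_p(x)-100\kappa|c_p-\bar c|^2\big)\,d\nu(p).$$
On $\Omega=\{x\in\mathbb R^d:\operatorname{dist}(x,P_0)<4R^2\}$, let $r(x)$ be the minimum of $J(x,\nu)$ over all $\nu$ supported in $P\cap\overline B(x,R^3/2)$.

We first localize the minimizers. Let $p_0$ be a point of $P$ nearest to $x$, and let $e=|x-p_0|$. By (6), $|c_p-c_{p'}|\le0.51|p-p'|$. Hence
$$J(x,\nu)\ge\ell_{p_0}(x)-7\kappa e^2+16\kappa\int|x-p|^2d\nu .$$
The point mass at $p_0$ gives $J=\ell_{p_0}(x)+50\kappa e^2$. So a minimizer satisfies $\int|x-p|^2d\nu\le4e^2$.

By first-order optimality, every $p$ in the support of a minimizer minimizes $\psi_p(x)-100\kappa|c_p-\bar c|^2$. Comparing with $p_0$ and writing $b=|x-p|$, we get
$$43b^2-7e^2-27(b+2e)^2\le50e^2 .$$
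Therefore $b\le9e\le36R^2$. Near any $x_0\in\Omega$, we may thus minimize over measures on the fixed set $P\cap\overline B(x_0,R^3/3)$.

The function $J(x,\nu)-50\kappa|x|^2$ is affine in $x$. The function $J(x,\nu)+50\kappa|x|^2$ equals $100\kappa|x-\bar c|^2$ plus a term that is linear in $\nu$ and free of $x$, so it is jointly convex. Hence $r-50\kappa|x|^2$ is locally concave and $r+50\kappa|x|^2$ is locally convex. It follows that $r$ is $C^1$ and $\nabla r$ is locally $100\kappa$-Lipschitz.

At $p\in P\cap\Omega$, we have $r(p)=0$ and $r\le\psi_p$ nearby, so $\nabla r(p)=n(p)$. Consequently $|\nabla r|=1+o(1)$ on $\Omega$.

Now let $x\in K$ be within $2R^2$ of some $p\in P_0$ with upper witness $q_+$. Then $r(q_+)>\delta/20$. If $r(x)>0$, then for $0\le\tau\le1$,
$$r\big((1-\tau)x+\tau q_+\big)\ge(1-\tau)r(x)+\tau\big(\delta/20-C\kappa R^4\big)>0 .$$
So the segment $[x,q_+]$ avoids $\Sigma$, and Lemma 4(c) gives $f(x)>t$. Likewise, $r(x)<0$ implies $f(x)<t$. The set $\{r=0\}$ is null.

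*Step 4 (The given level is good).* Let $N_t$ be the set of $x\in K$ for which some $q\in\overline K$ satisfies $|q-x|\le R/2$ and $f\le t$ on $K\cap B(q,3\delta)$. We first show that, for large $d$,
$$t\text{ good and }\mu(f<t)\ge\eta\quad\Longrightarrow\quad\mu(N_t)\ge1/2. \tag{7}$$

Let $w:[0,1]\to[-2,2]$ be 1-Lipschitz and let $\rho\le1/2$. Then
$$\int_0^1w(u)^2\,\mathbf 1\{\min(u,1-u)\le\rho|w(u)|\}\,du\le128\rho\int_0^1w^2 .$$
Indeed, $u\le\rho|w(u)|$ implies $u\le2\rho|w(0)|$ and $|w(u)|\le2|w(0)|$, while $\int w^2\ge|w(0)|^3/8$. The other endpoint is symmetric.

Take $\rho=20\delta$. Call coordinate $i$ *blocked* at $x$ if $\min(x_i,1-x_i)\le\rho|\partial_ir(x)|$. Apply the inequality to $\partial_ir$ on each coordinate segment of $K$ that comes within $2R$ of $P_0$, and sum over $i$. By (5) and Markov's inequality,
$$\sum_{i\text{ blocked}}(\partial_ir)^2\le1/4\quad\text{with probability }1-o(1).$$
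At such a point $x$, move each unblocked coordinate by $-\rho\,\partial_ir(x)$. This gives $q\in K$ with $|q-x|\le1$ and $r(q)\le r(x)-9\delta$. If $r(x)<0$, then $r<0$ on $B(q,3\delta)$, so $f<t$ on $K\cap B(q,3\delta)$. These points $x$ have measure at least $\eta/2$, and concentration yields (7).

Now let $t$ be the level in the lemma, and suppose that $\mu(E_t^-)\le1/4$. Put
$$t_*=\sup\{t':\mu(E_{t'}^-)\le1/4\}\in[t,\infty).$$
Since $E_{t_*}^-=\bigcup_{t'<t_*}E_{t'}^-$, we have $\mu(E_{t_*}^-)\le1/4$, and so $\mu(E_{t_*}^+)\ge3/4$. Since $E_{t_*}^+=\bigcup_{t'>t_*}E_{t'}^+$, every $t'$ slightly above $t_*$ is good.

By compactness of $\overline K$, we have $N_{t_*}=\bigcap_{t'>t_*}N_{t'}$. Thus (7) gives $\mu(N_{t_*})\ge1/2$. However, $N_{t_*}\subset E_{t_*}^-$. Indeed, $K\cap B(q,3\delta)$ contains a deep point by Step 1, and $f<t_*$ there because $f$ has no local maximum. This is a contradiction. The same argument for $-f$ gives $\mu(E_t^+)>1/4$, so $t$ is good.

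*Step 5 (Cutoff).* Multiply $r$ by a smooth cutoff that equals $1$ within $2R^2$ of $P_0$ and vanishes beyond $3R^2$. Mollifying a Lipschitz cutoff gives one whose first two derivatives are polynomially bounded in $d$. Then mollify the product at a scale so small that its sign changes only on a negligible set. By (5), the resulting function satisfies part 1.

*Step 6 (Gaussian noise).* Every point is $(R/2,R)$-deep for $R=c_0/(2\kappa)$. Lemma 4(a) and (2) give $|\ell_p(p')|\le C\kappa|p-p'|^2$ on $\Sigma=\{f=t\}$ when $|p-p'|<R$. For more distant pairs, this bound is trivial.

Hence the signed distance $\varrho$ to $\Sigma$ is $C^2$, with Hessian at most $C\kappa$, on $\{|\varrho|<2c/\kappa\}$. Let $r=\zeta(\kappa\varrho)/\kappa$, where $\zeta$ is smooth, odd and nondecreasing, equals the identity on $[0,c/2]$, and is constant on $[c,\infty)$. By concentration, $\{|\varrho|>c/(2\kappa)\}$ is negligible. This proves part 1.

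*Step 7 (Variance).* For a function $g$, integration by parts gives
$$b_i:=\frac{\operatorname{Cov}(g,U_i)}{\operatorname{Var}U_i}=\mathbb E\big[w(U_i)\,\partial_ig\big],$$
where $w(u)=6u(1-u)$ for uniform noise and $w=1$ for Gaussian noise. Since $w\ge0$ and $\mathbb Ew=1$,
$$|b_i-\mathbb E\partial_ig|\le\mathbb E|\partial_i^2g|. \tag{8}$$
Bessel's inequality, (8), and the Poincaré inequality for each $\partial_ig$ give
$$\sqrt{12\operatorname{Var}g}\ \ge\ |b|\ \ge\ \big(\mathbb E|\nabla g|^2\big)^{1/2}-2\big(d\,\mathbb E\|\operatorname{Hess}g\|^2\big)^{1/2}.$$

Apply this to $g(U')=r(Z+hU')/h$ with $h=1/\lceil C_1\kappa\sqrt d\rceil$. Outside a negligible set of $Z$, the exceptional set of $r$ has negligible conditional probability. For such $Z$,
$$1/5\le\mathbb E|\nabla g|^2\le5,\qquad d\,\mathbb E\|\operatorname{Hess}g\|^2\le C/C_1^2 .$$
A large $C_1$ gives the lower bound in part 2. The Poincaré inequality gives the upper bound. ∎

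### B.3 The invariance principle

**Proof of Lemma 3.** We may assume $\varepsilon\ge1/d$. All functions below are polynomially bounded, so the exceptional set contributes only negligible terms to expectations. We omit these terms.

*Step 1 (Small influences).* Let the noise be uniform and let $g$ be scalar. Suppose $\operatorname{Var}g\to\sigma^2$ and
$$\alpha^2:=\varepsilon^2+\max_i\mathbb E(\partial_ig)^2\to0 .$$
Reveal the coordinates in an order $\pi$, with filtration $\mathcal F_k$. Put
$$g_k=\mathbb E(g\mid\mathcal F_k),\quad\Delta_k=g_k-g_{k-1},\quad X_k^2=\mathbb E(\Delta_k^2\mid\mathcal F_{k-1}),\quad H_k=\mathbb E(\|\operatorname{Hess}g\|\mid\mathcal F_{k-1}).$$

As a function of $u_{\pi(k)}$, the increment $\Delta_k$ is uniformly within $H_k$ of an affine function. Thus $|\Delta_k|\le C(X_k+H_k)$. Its gradient in the earlier coordinates has norm at most $H_k$, so $|\nabla X_k^2|\le2X_kH_k$. The Poincaré inequality gives $\mathbb EX_k^2\le\alpha^2$ and
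$$\mathbb EX_k^4\le4\,\mathbb EX_k^2H_k^2+(\mathbb EX_k^2)^2\le C\alpha^2\,\mathbb EX_k^2 .$$
Since $\sum_k\mathbb EX_k^2=\operatorname{Var}g$, we obtain
$$\sum_k\mathbb E\Delta_k^4\le C\sum_k\mathbb EX_k^2(X_k^2+H_k^2)\le C\alpha^2. \tag{9}$$

Let $V_k=\operatorname{Var}(g\mid\mathcal F_k)$. For a unit vector $v$ supported on the revealed coordinates, $\partial_vV_k=2\operatorname{Cov}(g,\partial_vg\mid\mathcal F_k)$. The Cauchy–Schwarz and Poincaré inequalities give
$$|\nabla V_k|^2\le4V_k\,\mathbb E(\|\operatorname{Hess}g\|^2\mid\mathcal F_k),$$
so $\mathbb E|\nabla V_k|^2\le C\varepsilon^2$.

Put $k_0=\lceil\varepsilon d\rceil$ and $\Lambda=\sum_{k>k_0}\Delta_k^2$. For $k\ge k_0$, we have $\mathbb E(\Lambda\mid\mathcal F_k)=\sum_{k_0<j\le k}\Delta_j^2+V_k$. Therefore
$$\operatorname{Var}\Lambda\le\mathbb E|\nabla V_{k_0}|^2+2\sum_k\mathbb E\Delta_k^4+2\sum_{k>k_0}\mathbb E(\partial_{\pi(k)}V_k)^2 .$$

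Now average over a uniformly random $\pi$. The function $V_k$ depends only on the *set* of the first $k$ coordinates, and $\pi(k)$ is uniform in that set. So the last sum has average at most
$$C\varepsilon^2\sum_{k>k_0}\frac1k\le C\varepsilon^2\log\frac1\varepsilon .$$
Also, a fixed nonempty set lies among the first $k_0$ coordinates with probability at most $k_0/d$. By the Hoeffding decomposition, $\operatorname{Var}g_{k_0}$ has average at most $(k_0/d)\operatorname{Var}g\le C\varepsilon$.

We can thus fix orders $\pi$ for which $\operatorname{Var}g_{k_0}\to0$ and $\operatorname{Var}\Lambda\to0$. Then $\Lambda\to\sigma^2$ in probability. By (9) and the martingale CLT, $g-\mathbb Eg$ converges in law to $N(0,\sigma^2)$. For vectors, pass to a subsequence with convergent means and covariances, and use the Cramér–Wold device.

*Step 2 (General uniform case).* Let $b_i=12\operatorname{Cov}(g,U_i)\in\mathbb R^m$, so that $\sum|b_i|^2\le C$. By (8) and the Poincaré inequality, $\mathbb E|\partial_ig-b_i|^2\le C\varepsilon^2$.

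Order the coordinates so that $|b_i|$ is nonincreasing, and pass to a subsequence with $b_i\to a_i$ for every $i$. Let $k\to\infty$ so slowly that $k\varepsilon^2\to0$ and $\sum_{i\le k}|b_i-a_i|^2\to0$. Put $\tilde g=\mathbb E(g\mid U_i,\ i>k)$. The Poincaré inequality in the first $k$ coordinates gives
$$\mathbb E\Big|g-\tilde g-\sum_{i\le k}b_i(U_i-\tfrac12)\Big|^2\le Ck\varepsilon^2\to0 .$$
The vector $\tilde g$ is independent of $U_1,\dots,U_k$. Its components have Hessian bound $2\varepsilon$, and $\max_i\mathbb E|\partial_i\tilde g|^2\le C/k+C\varepsilon^2$. Step 1, applied to $\tilde g$, yields (1) and the statement about variances.

*Step 3 (Gaussian noise).* Replace each $U_i$ by $\sqrt{12/N}\sum_{j\le N}(\xi_{ij}-\frac12)$, with independent uniform $\xi_{ij}$. As $g$ is bounded and continuous, a large $N=N(d)$ changes its law and its first two moments by $o(1)$. The new function has Hessian at most $12\varepsilon$, and its partial derivatives tend to zero uniformly if $N$ is large enough. Step 1 applies. ∎

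### B.4 The threshold

We prove parts (b) and (c) of Theorem 2 first. They rest on the following representation.

**Representation.** Let $d\to\infty$ and $\lambda\to0$, and let the copulas of models in $\mathrm{CSM}(\kappa,d)$ converge to $\Gamma$. Every member of $\mathcal C_{\rm flat}$ is such a limit. We may increase $\kappa$ to $\max(\kappa,d^{-1/3})$.

Fix $0<s_1<\dots<s_m<1$. Apply Lemma 2 to each event $\{T_a<s_j\}$, and scale the defining function to unit variance. The scaled functions have Hessian bound $C\kappa^2\sqrt d\to0$. Their means are bounded by Chebyshev's inequality, since both signs have probability bounded away from zero.

Lemma 3 gives a limit $W=(W_j^a)$ of the form (1). Its components have unit variance, hence no atoms. Therefore
$$\mathbb P(W_j^a<0)=s_j,\qquad\mathbb P(W_i^0<0,\ W_j^1<0)=\Gamma(s_i,s_j), \tag{10}$$
$$\mathbb P(W_i^a<0<W_j^a)=0\quad\text{for }i<j. \tag{11}$$
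The open sets in (11) do not meet the support of $W$.

**Proof of (c), and of "if" in (b) for Gaussian noise.** Here $W$ is Gaussian, so its support is an affine space. On it, (11) forces the linear parts of $W_1^a,\dots,W_m^a$ to be positive multiples of each other. Thus $W_j^a=G_a-\Phi^{-1}(s_j)$ for jointly Gaussian, standard normal $G_0,G_1$.

By (10), $\Gamma$ agrees with some Gaussian copula on each finite grid. Copulas are Lipschitz and the Gaussian family is closed, so $\Gamma$ is Gaussian. Conversely, the flat model $f_0=u_1$, $f_1=\rho u_1+\sqrt{1-\rho^2}\,u_2$ realizes each Gaussian copula. This also proves Corollary 1, because $Q_I$ is continuous. ∎

**Proof of "if" in (b) for uniform noise.** We have $\mathcal C(\kappa,d)\supset\mathcal C(0,d)\to\mathcal C_{\rm flat}$. It therefore suffices to show that every limit $\Gamma$ lies in $\mathcal C_{\rm flat}$.

Truncate the series in (1), and approximate $G$ by normalized sums of uniform variables within the linear span of its support. This approximates $W$ in law by an affine map $(\ell_j^a)$ on a finite-dimensional cube. The range of this map lies in the support of $W$, since the omitted tail has a symmetric convex support. By (11), $\ell_i^a(u)<0<\ell_j^a(u)$ never occurs for $i<j$.

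We now interpolate these hyperplanes. Put $\ell_0^a=1$, $\ell_{m+1}^a=-1$, and
$$P_a(u,\tau)=\sum_{j=0}^{m+1}e^{-Lj^2}\ell_j^a(u)\,\tau^j .$$
The coefficients have exactly one sign change. By Descartes' rule, $P_a(u,\cdot)$ has exactly one positive root $f_a(u)$, and this root is simple. Hence $f_a$ is smooth, and $\{f_a<\tau\}=\{P_a(\cdot,\tau)<0\}$.

As $L\to\infty$, we have $e^{-Lj^2}P_a(\cdot,e^{2Lj})\to\ell_j^a$. So $\{f_a<e^{2Lj}\}$ converges in measure to $\{\ell_j^a<0\}$. In particular, $f_a$ is nonconstant for large $L$. Each of its level sets is then the zero set of a nonconstant affine function, and $\nabla f_a\ne0$ by implicit differentiation. Thus $f_a$ is $0$-regular.

By (10), the copula of $(f_0,f_1)$ is arbitrarily close to $\Gamma$ on the grid. Refining the grid gives $\Gamma\in\mathcal C_{\rm flat}$. ∎

**Proof of "only if" in (b).** Suppose $\lambda\ge\lambda_0>0$ along a subsequence. Let $x$ be the first noise variable and put $f_1=x$. Fix a smooth bump $\varphi\ge0$ that vanishes below the median of $x$ and has $\mathbb E\varphi(x)>0$. With $\Psi$ and $\beta$ from Lemma 1, define $f_0$ implicitly by
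$$\Psi=H(x,f_0),\qquad H(x,\tau)=\tau/d+\beta(\tau)+\omega^2\varphi(x)\arctan\tau .$$
The map $H(x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$, so $f_0$ is smooth and has no critical points. Its level sets are the zero sets of $\Psi-H(\cdot,\tau)$. Their curvature is at most $C\omega d^{-1/4}$, which is at most $\kappa$ for a small fixed $\omega$.

We have $\{|f_0|<1\}=\{|\Psi|<1/d+\omega^2\varphi(x)\pi/4\}$, and $\Psi$ is asymptotically normal and independent of $x$. Hence every limit copula satisfies, for some $0<s_1<s_2<1$,
$$\mathbb P(s_1<T_0<s_2,\ T_1<\tfrac12)=0,\qquad\mathbb P(T_0<s_1,\ T_1<\tfrac12)=\mathbb P(T_0>s_2,\ T_1<\tfrac12)=\tfrac14 .$$

Suppose this copula lies in $\mathcal C_{\rm flat}$. Let $W_1,W_2,W_3$ represent $\{T_0<s_1\}$, $\{T_0<s_2\}$ and $\{T_1<\frac12\}$. On the convex set $D\cap\{W_3<0\}$, we have $W_1W_2\ge0$, and $W_1$ takes both signs. So $W_1$ and $W_2$ have a common zero. By (N) and (11), they are positive multiples of each other, which contradicts $s_1<s_2$. ∎

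**Proof of (a).** We may take $\kappa=\lambda d^{-1/4}$ with $\lambda>0$ fixed. Then $h\asymp\kappa$ in Lemma 2.

Suppose $Q_I\to l_I$ along a sequence of models; the upper bound is symmetric. Since $\mathbb F_1^{-1}$ is strictly increasing, every limit copula has $\{T_0\in I\}=\{T_1<|I|\}$ almost surely. Hence the events
$$E_1=\{T_0<s_1\},\qquad E_2=\{T_0>s_2\},\qquad E_3=\{T_1<|I|\}$$
satisfy
$$\mathbb E\,|\mathbf 1_{E_1}+\mathbf 1_{E_2}+\mathbf 1_{E_3}-1|\to0. \tag{12}$$
We show that this is impossible.

*Step 1 (Three half-spaces do not form a partition).* Let $W$ be log-concave with nonconstant components, and let each event $\{W_j<0\}$, $j=1,2,3$, have probability in $(0,1)$. Suppose these events form a partition almost surely. Then they are disjoint in $D$ and their union is dense in $D$.

A zero of $W_1$ in $D$ therefore lies in the closure of another of the sets, say $\{W_2<0\}$. By disjointness, it is a zero of $W_2$. By (N), $W_2$ is a negative multiple of $W_1$. This leaves no room for $\{W_3<0\}$, a contradiction.

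*Step 2 (Smooth and rough events).* Lemma 2 gives functions $r_j$ with $E_j=\{r_j<0\}$ up to negligible sets. Let $\sigma_j\ge ch$ be the standard deviation of $r_j$, and put $g_j=r_j/\sigma_j$. Then $g_j$ has a bounded mean and Hessian bound $Ch/\sigma_j\le C$.

Pass to a subsequence along which each $h/\sigma_j$ converges. Call $j$ *smooth* if the limit is zero, and *rough* otherwise. If all three indices are smooth, then Lemma 3 and (12) contradict Step 1. So assume that some index is rough.

*Step 3 (Conditioning on $Z$).* Let $k$ be smooth. By Lemma 2, $\mathbb E\operatorname{Var}(g_k\mid Z)\to0$. By Lemma 3, the limit laws of $g_k$ have no atoms. Thus $\mathbb P(E_k\mid Z)-\mathbf 1_{E_k}\to0$ in probability. In particular, $\mathbb P(E_k\mid Z)\to1$ on a set of $Z$ whose probability is bounded away from zero.

Let $j$ be rough. Outside a negligible set of $Z$, the function $U'\mapsto g_j(Z+hU')$ has Hessian bound $Ch^2\to0$, and its variance lies between two positive constants. Its mean is bounded in probability.

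For uniform noise, its influences are also small. Indeed, (8) and the Bessel and Poincaré inequalities give $\mathbb E(\partial_ig_j)^2\le C$. The Poincaré inequality for $(\partial_ig_j)^2$ then gives $\mathbb E(\partial_ig_j)^4\le C\,\mathbb E(\partial_ig_j)^2$, up to a negligible term. Hence
$$\sum_i\mathbb E(h\,\partial_ig_j)^4\le Ch^4/\sigma_j^2+o(1)\to0 .$$
It follows that $\max_i\mathbb E\big((h\,\partial_ig_j)^2\mid Z\big)\to0$ in probability.

*Step 4 (Contradiction).* By Step 3 and Markov's inequality, we can choose a deterministic sequence of values of $Z$ with three properties:

- (12) holds conditionally, and $E_j=\{g_j<0\}$ up to conditionally negligible sets;
- the rough $g_j$ satisfy, conditionally, the hypotheses of Lemma 3 for a Gaussian limit, with variances bounded below;
- if there is a smooth index, then $\mathbb P(E_k\mid Z)\to1$ for one such index $k$.

Along a subsequence, the rough $g_j$ then converge conditionally to a Gaussian vector with nonconstant components. If all three indices are rough, this contradicts Step 1. Otherwise, a rough $j$ has $\liminf\mathbb P(E_j\mid Z)>0$, while $\mathbb P(E_k\mid Z)\to1$. This contradicts the conditional version of (12).

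This proves the strict inequalities. The final claim of (a) follows by applying them to subsequences with bounded $\lambda$, together with Theorem 1. ∎
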